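\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ADVICE}{\mathrm{ADVICE}}
\newcommand{\E}{\mathbb{E}}

\title{The Limits of Adaptive Trust in Learning-Augmented\\ Online Bipartite Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Ren and Liu gave algorithms for online weighted vertex cover whose trust in local advice is set by a fixed parameter $\lambda$, and proposed choosing $\lambda$ adaptively as a way to improve them.
We study this proposal through the worst-case competitive ratio at error level $\eta$, that is, on inputs whose advice costs at most $\eta$ times the optimum.
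In the bipartite model with one offline side, we prove that every randomized algorithm is matched, at any two given error levels, by their algorithm with $\lambda$ drawn in advance from at most two values.
This determines the exact tradeoff between any two levels.
The number two is sharp: for every $1<\eta<\infty$, we construct an adaptive algorithm that no advance distribution of $\lambda$ matches at the levels $1$, $\eta$ and $\infty$ together.
We also show that, for randomized algorithms, bipartite vertex cover is strictly harder than ski rental at each level $1<\eta<2$, although the two problems have the same robustness--consistency tradeoff.
Finally, adaptivity gives no gain at any number of levels for deterministic algorithms, or for randomized bipartite guarantees that are concave in $\eta$.
\end{abstract}

\section{Introduction}
In online bipartite vertex cover, one side of a weighted graph is known and the other side arrives vertex by vertex.
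The algorithm pays for the vertices it selects, cannot give them back, and must keep all known edges covered.
A star is an instance of ski rental, and both problems have randomized competitive ratio $e/(e-1)$ \citep{karlin,wangwong}.

\citet{lrl} added one advice bit to each arrival, recommending either the new vertex or all of its neighbors.
Let $\ADVICE$ be the cost of obeying every bit.
For $\lambda\in(0,1)$, their randomized algorithm LA-B$(\lambda)$ is $r_\lambda$-\textbf{robust} and $c_\lambda$-\textbf{consistent}, meaning that
\begin{equation}\label{eq:lrl}
\E[\ALG]\le\min\{r_\lambda\OPT,\ c_\lambda\ADVICE\},
\qquad r_\lambda=\frac1{1-e^{-\lambda}},\quad c_\lambda=\frac{\lambda}{1-e^{-\lambda}}.
\end{equation}
These are the optimal pairs for ski rental \citep{purohit,weizhang}, and Lu et al.\ proved them optimal for vertex cover too.
They left the adaptive selection of $\lambda$ as a direction for future work.

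Their lower bound compares two extremes, optimal advice and arbitrary advice.
It does not determine what is possible when the advice is, say, within $25\%$ of optimal.
Adaptivity looks promising there, because the algorithm can compute both $\ADVICE$ and $\OPT$ for the graph seen so far and thus monitor the quality of its advice.
We say that an input has \emph{error level} $\eta$ if $\ADVICE\le\eta\cdot\OPT$, and write $\rho(\eta)$ for the worst ratio of an algorithm on such inputs.
The natural nonadaptive competitor is a \emph{static mixture}, which draws $\lambda$ at random before the input starts and then runs LA-B$(\lambda)$.
This leads to the question of this paper:
\begin{quote}
\textit{Can any online algorithm obtain error-dependent guarantees that no static mixture obtains?}
\end{quote}

\paragraph{Our Contributions.}
The answer depends on how many error levels are considered together.
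All results concern weighted graphs, an oblivious adversary, and ratios without additive terms.
Items 1--3 concern randomized algorithms in the bipartite model.
\begin{enumerate}
\item Our main result is a lower bound. For every algorithm and every two levels $\eta_1,\eta_2\in[1,\infty]$, a static mixture of at most two values of $\lambda\in[0,1]$ is at least as good at both (Theorem~\ref{thm:two}).
The randomized lower bound of Lu et al.\ corresponds to $(\eta_1,\eta_2)=(1,\infty)$.
We deduce a formula for the best ratio at level $\eta$ under a given robustness (Corollary~\ref{cor:formula}).

\item The statement fails for three levels. If $0<\alpha<1/\eta<\beta<1$, every static mixture with support $\{\alpha,\beta\}$ can be strictly improved in consistency, in robustness and at level $\eta$, all at once (Theorem~\ref{thm:adaptive}).
For suitable $\alpha$ and $\beta$, no static mixture matches the result (Corollary~\ref{cor:three}).
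We do not optimize the size of this gain.

\item The equivalence with ski rental breaks at intermediate errors.
The best ratio at a single level $\eta$ is exactly $\min\{\eta,e/(e-1)\}$ for vertex cover, and is strictly smaller on a single star when $1<\eta<2$ (Theorem~\ref{thm:ski}).

\item Every randomized bipartite guarantee that is concave in $\eta$ is met at all levels by a static mixture (Theorem~\ref{thm:concave}).
Every deterministic algorithm, in the bipartite or the general-graph model, is matched at all levels by the deterministic algorithm of Lu et al.\ with one fixed $\lambda\in[0,1]$ (Theorem~\ref{thm:det}).
\end{enumerate}

\paragraph{Our Techniques.}
The standard hard distribution for ski rental ends the season at a memoryless time, which makes all purchase times equally good.
It spreads $\OPT/\ADVICE$ over all of $(0,1]$, whereas a tight bound for two levels needs this quotient to be concentrated on two values.
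Independent stars concentrate it on one value.
To obtain two, we drive many stars by a common Markov chain, under which each star remains memoryless, and we open new stars to push the quotient back to its target.
The weights of the new stars form a branching process that is exactly critical.
We can therefore stop it after many generations with a negligible relative error.

Our adaptive algorithm occasionally buys all recommended vertices when the observed quotient is high.
The adversary can punish this only by opening many new stars.
The algorithm pays for the punishment by fully trusting the advice on those stars, using robustness slack that it has already accumulated.

\section{Related Work}

\paragraph{Learning-Augmented Ski Rental.}
\citet{purohit} introduced the tradeoff in~\eqref{eq:lrl} and \citet{weizhang} proved it optimal.
The closest work on intermediate errors is that of \citet{antoniadis}.
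They found the optimal guarantees that are linear in $\OPT$ and in the error of a predicted season length.
They also learned the best parameter over a sequence of seasons, at the price of an additive term.
\citet{benomar} studied tradeoffs between smoothness and average performance.
Both works measure the error of a numerical prediction, whereas our error level is the approximation ratio of a solution and is shared by many interleaved stars.

\paragraph{Performance Profiles.}
\citet{angelopoulos} proposed prescribing the ratio as a function of the error.
For one-way trading, they showed how to decide whether a step function is achievable, and they gave an adaptive Pareto-optimal algorithm.
We adopt their term \emph{profile}.
Replacing a distribution by its conditional means on intervals, which guides our lower bound, is a familiar operation in information design \citep{kleiner}.
We use no result from that literature. The difficulty here is to carry out the operation without giving information to the online algorithm.

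\paragraph{Online Vertex Cover.}
\citet{wangwong} gave the water-filling algorithm on which LA-B is built.
Without advice, \citet{lu} proved that the optimal ratios under general vertex arrivals are about $1.901$ for fractional covers and $2$ for randomized integral covers, and \citet{tangzhang} proved the tight bound $2$ for edge arrivals.
\citet{lrl2} studied robustness and consistency for a variant with delays.
We know of no earlier tight bound for the model of \citet{lrl} at intermediate error levels.

\section{Preliminaries}

\paragraph{Graphs and Advice.}
The graph is $G=(U\cup V,E)$, with positive weights $w$.
The set $U$ and its weights are known in advance, while the length of the input is not.
Each $v\in V$ arrives with its weight, its neighborhood $N(v)\subseteq U$ and a bit $a_v$.
The advice cover contains $v$ if $a_v=1$ and contains $N(v)$ if $a_v=0$.
We abbreviate $\ADVICE$ to $A$ and $\OPT$ to $O$, so $O\le A$.
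The general-graph model, which appears only in Theorem~\ref{thm:det}, also permits edges to earlier online vertices.
We place no limit on running time.

\paragraph{Performance Measures.}
The \emph{profile} of an algorithm is
\[
\rho(\eta)=\sup\{\E[\ALG]/O:\ O>0,\ A\le\eta O\},\qquad \eta\in[1,\infty].
\]
Its robustness is $\rho(\infty)$, and $c$-consistency implies $\rho(1)\le c$.
Throughout, $\mu=1-1/e$.

\paragraph{Static Mixtures.}
LA-B$(\lambda)$ keeps a level $y_u$, initially $0$, for each $u\in U$.
When $v$ arrives, it finds the largest $y\le1$ with
$\sum_{u\in N(v)}w_u(y-y_u)^+\le w_v(y+g-1)$,
where $g=r_\lambda$ if $a_v=0$ and $g=c_\lambda$ if $a_v=1$.
It raises the neighbors to level at least $y$ and gives $v$ level $1-y$.
A common random threshold selects each vertex with probability equal to its level.
Theorem~1 of \citet{lrl} is the bound~\eqref{eq:lrl} for $\lambda\in(0,1)$.
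For $\lambda=1$, the algorithm and the bound are those of \citet{wangwong}.
We let LA-B$(0)$ obey the advice.
Define
\[
\varphi_\lambda(\eta)=\min\{c_\lambda\eta,r_\lambda\}=\frac{\min\{\lambda\eta,1\}}{1-e^{-\lambda}},
\qquad \varphi_0(\eta)=\eta,
\qquad \varphi_\pi=\int\varphi_\lambda\,d\pi(\lambda).
\]

\begin{lemma}\label{lem:profile}
The static mixture that draws $\lambda$ from a distribution $\pi$ on $[0,1]$ has profile exactly $\varphi_\pi$.
\end{lemma}

This proof, and every other proof omitted below, is in the supplementary material.

\paragraph{Star Forests.}
In a \emph{star forest}, each online vertex (a \emph{leaf}) has exactly one neighbor (its \emph{center}).
A center is \emph{opened} by its first leaf.
Its \emph{age} is the total weight of its leaves divided by $w_u$, and its \emph{value} $x_u$ is the minimum of its age and $1$.
A \emph{$0$-forest} is a star forest whose bits are all $0$.
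For a $0$-forest, $A=\sum w_u$ and $O=\sum w_ux_u$, summed over the open centers.

Our algorithms for star forests process a leaf by letting its weight accumulate continuously.
They select the leaf only if the center is still unselected afterwards.
If $u$ is selected by age $t$ with probability $y(t)$, the expected cost of its star at age $t$ is then at most
\begin{equation}\label{eq:stream}
w_u\Bigl(y(t)+\int_0^t(1-y(s))\,ds\Bigr).
\end{equation}
Any nondecreasing $y$ can be realized with a uniform threshold.
A center \emph{uses parameter $\lambda$} if it is selected at a random age $\tau\in[0,\lambda]$ with $\Pr[\tau\le t]=(e^t-1)/(e^\lambda-1)$.
This is the continuous form of the rule of \citet{purohit}, and for it \eqref{eq:stream} equals $w_ur_\lambda\min\{x_u,\lambda\}$.
Using parameter $0$ means being selected on opening, at cost $w_u$.

\section{Online Bipartite Vertex Cover with Adaptive Trust}
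This section constructs an algorithm that improves on static mixtures at three error levels.
Fix $0<\alpha<1/\eta<\beta<1$, and set
\[
\sigma=\frac1\eta,\qquad c=\frac{c_\alpha+c_\beta}2,\qquad d=\frac{c_\alpha\eta+r_\beta}2,\qquad r=\frac{r_\alpha+r_\beta}2 .
\]
The fair mixture of $\alpha$ and $\beta$ has ratios $c,d,r$ at the levels $1,\eta,\infty$.
We say that an algorithm \emph{meets} $(c',d',r')$ on a class of inputs if, on that class,
\[
\E[\ALG]\le\min\bigl\{c'A,\ d'\max\{O,\sigma A\},\ r'O\bigr\}.
\]
Since $\sigma A=\max\{O,\sigma A\}-(O-\sigma A)^+$, we have
\begin{equation}\label{eq:line}
\frac{c_\alpha A+r_\beta O}{2}\le d\max\{O,\sigma A\}-\frac{c_\alpha\eta}2(O-\sigma A)^+ .
\end{equation}

\paragraph{Algorithm Description.}
The main case is that of $0$-forests, handled by Algorithm~\ref{alg:adaptive}.
Let $\sigma'=(\sigma+\beta)/2$ and $\delta=(c_\alpha-1)(\sigma'-\sigma)\in(0,1)$.
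The algorithm tracks the current values of $A$, $O$ and
\[
Z=\sum_u w_u(x_u-\alpha)^+ .
\]
A center that uses parameter $\alpha$ costs nothing more after age $\alpha$, so $Z$ measures unused robustness.
The first branch spends this slack on selecting new centers immediately, and $W\le Z$ records the amount spent.
The second branch sometimes \emph{sweeps}, that is, selects all open centers.
The quantities $A,O,Z,W$ and $f_u$ depend on the input alone.

\begin{algorithm}[t]
\caption{Adaptive Trust on $0$-Forests}\label{alg:adaptive}
\begin{algorithmic}[1]
\STATE Flip a fair coin and set $W\leftarrow0$
\IF{the coin shows heads}
\FOR{each center $u$, when it is opened}
\STATE $f_u\leftarrow\min\{1,(Z-W)/w_u\}$ and $W\leftarrow W+f_uw_u$
\STATE Let $u$ use parameter $0$ with probability $f_u$, and parameter $\alpha$ otherwise
\ENDFOR
\ELSE
\STATE Let every center use parameter $\beta$
\STATE With probability $\delta$, decided once, also sweep at every moment when $O\ge\sigma'A$
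\ENDIF
\end{algorithmic}
\end{algorithm}

\paragraph{Robustness and Consistency Analysis.}
We first show that consistency improves while the other two guarantees are preserved.

\begin{lemma}\label{lem:zero}
For some $\gamma>0$, Algorithm~\ref{alg:adaptive} meets $(c-\gamma,d,r)$ on $0$-forests.
\end{lemma}

\begin{proof}
The expected cost of the first branch is at most $W+\sum_u(1-f_u)w_ur_\alpha\min\{x_u,\alpha\}$.
As $\sum_uw_u\min\{x_u,\alpha\}=O-Z$ and $W\le Z$, this is at most
\begin{equation}\label{eq:heads}
\min\{c_\alpha A-(c_\alpha-1)W,\ \ r_\alpha O-(r_\alpha-1)Z\}.
\end{equation}
Let $S$ be the largest value of $A$ at a moment when $O\ge\sigma'A$ (possibly $S=0$), and fix such a moment.
Sweeping adds at most $S$ to the cost, so the second branch costs at most $r_\beta O+\delta S$ in expectation.

For robustness, note that at the fixed moment $Z\ge O-\alpha A\ge(\sigma'-\sigma)S$.
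Since $Z$ never decreases, at the end $\delta S\le(c_\alpha-1)Z\le(r_\alpha-1)Z$.
By~\eqref{eq:heads}, the average of the two branches is at most $rO$.

For level $\eta$, we claim that at the end
\[
W+(O-\sigma A)^+\ge(\sigma'-\sigma)S .
\]
If a center opened after the fixed moment has $f_u<1$, then $W=Z\ge(\sigma'-\sigma)S$ just after its opening.
Otherwise $W\ge A-S$.
As $O\ge\sigma'S$, this gives $W+O-\sigma A\ge(1-\sigma)(A-S)+(\sigma'-\sigma)S$, and the claim again holds.
Hence $\delta S\le(c_\alpha-1)(W+(O-\sigma A)^+)$.
By \eqref{eq:heads} and~\eqref{eq:line}, the average of the two branches is at most
\[
\frac{c_\alpha A+r_\beta O}2+\frac{c_\alpha-1}2(O-\sigma A)^+\le d\max\{O,\sigma A\}.
\]

For consistency, we bound the cost when sweeping is enabled.
Appending leaves to open centers preserves $A$ and cannot lower the cost, so assume that $O=A>0$ at the end.
The difference $O-\sigma'A$ starts at $0$, ends positive, and is continuous except for downward jumps at openings.
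Thus there is a last moment at which it is $0$, and it is positive afterwards.
Let $s_u$ be the value of $u$ at that moment, with $s_u=0$ if $u$ is opened later.
Then $\sum_uw_us_u\le\sigma'A$, and each $u$ is swept while its value is $s_u$.

The star of $u$ therefore has expected cost at most $w_uH(s_u)$, where $H(s)=1+\E\min\{\tau,s\}$ and $\tau$ is the random age for parameter $\beta$.
The function $H$ is concave and nondecreasing, and $H(\sigma')<H(\beta)=c_\beta$.
By Jensen's inequality, the total expected cost is at most $H(\sigma')A$.
Without sweeping the second branch costs at most $c_\beta A$, and the first branch costs at most $c_\alpha A$.
So we may take $\gamma=\delta(c_\beta-H(\sigma'))/2$.
\end{proof}

Two lemmas extend this gain to all inputs.
The first shows that bits equal to $1$ leave some slack.
For a star forest, let $O_1$ be the optimum of the sub-instance formed by the leaves with bit $1$.

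\begin{lemma}\label{lem:ones}
For every $\lambda\in(0,1)$, there are $\kappa>0$ and an algorithm for star forests with
$\E[\ALG]\le\min\{c_\lambda A,r_\lambda O\}-\kappa O_1$.
\end{lemma}

The second shows that star forests are the hardest bipartite inputs.

\begin{lemma}\label{lem:reduction}
If an algorithm meets $(c',d',r')$ on star forests, then for every $\epsilon>0$ some algorithm meets $(c'+\epsilon,d'+\epsilon,r'+\epsilon)$ on all bipartite inputs.
\end{lemma}

\begin{theorem}\label{thm:adaptive}
Let $0<\alpha<1/\eta<\beta<1$, and let $\pi$ have support $\{\alpha,\beta\}$.
There are $c'<\varphi_\pi(1)$ and $r'<\varphi_\pi(\infty)$ and a $c'$-consistent, $r'$-robust randomized algorithm for online bipartite vertex cover with $\rho(\eta)<\varphi_\pi(\eta)$.
\end{theorem}

\begin{proof}
The distribution $\pi$ contains the fair mixture of $\alpha$ and $\beta$ with positive weight, so it suffices to improve the fair mixture.

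Consider two algorithms for star forests.
The first runs the algorithm of Lemma~\ref{lem:ones} with $\lambda=\alpha$ or $\lambda=\beta$, chosen by a fair coin.
Let $\kappa$ be the smaller of the two constants.
By~\eqref{eq:line}, the expected cost is at most
\[
\min\bigl\{cA,\ d\max\{O,\sigma A\},\ rO\bigr\}-\kappa O_1 .
\]
The second runs Algorithm~\ref{alg:adaptive} on the leaves with bit $0$, separately serves the leaves with bit $1$ using parameter $1$, and takes the union of the two covers.
Deleting leaves increases neither $A$ nor $O$, and $r_1<2$.
By Lemma~\ref{lem:zero}, the expected cost is at most
\[
\min\bigl\{(c-\gamma)A,\ d\max\{O,\sigma A\},\ rO\bigr\}+2O_1 .
\]
Run the second algorithm with probability $\xi=\kappa/(\kappa+2)$ and the first otherwise.
The terms in $O_1$ cancel, so this meets $(c-\xi\gamma,d,r)$ on star forests.
By Lemma~\ref{lem:reduction}, we can meet $(c-\xi\gamma+\epsilon,d+\epsilon,r+\epsilon)$ on all inputs.

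Finally, by~\eqref{eq:lrl}, the fair mixture of LA-B$(\alpha)$ and LA-B$(1)$ meets $(2,d-\Delta,r-\Delta)$, where $\Delta=(r_\beta-r_1)/2>0$.
Run it with probability $\zeta$, and run the preceding algorithm otherwise.
Choosing first $\zeta>0$ and then $\epsilon>0$ small enough makes the three coordinates strictly smaller than $c$, $d$ and $r$.
\end{proof}

\begin{corollary}\label{cor:three}
For every $\eta\in(1,\infty)$, there is a randomized algorithm for online bipartite vertex cover such that no static mixture is at least as good at all three levels $1$, $\eta$ and $\infty$.
\end{corollary}

\begin{proof}
The tangents to the strictly concave function $1-e^{-\lambda}$ at $\alpha<\beta$ cross strictly between $\alpha$ and $\beta$, at a point that varies continuously.
Sliding a short interval $[\alpha,\beta]\subset(0,1)$ across $1/\eta$, we can make them cross at $1/\eta$.
Their minimum then has the form $p_1\lambda+p_2\min\{\lambda\eta,1\}+p_3$ with $p_1,p_2,p_3>0$.
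Dividing by $1-e^{-\lambda}$ gives
\[
p_1\varphi_\lambda(1)+p_2\varphi_\lambda(\eta)+p_3\varphi_\lambda(\infty)\ge1,
\]
with equality at $\alpha$ and $\beta$.
For $\lambda=0$ the left side is infinite.
By Lemma~\ref{lem:profile}, the profile of every static mixture satisfies this inequality, while that of the algorithm in Theorem~\ref{thm:adaptive} violates it.
\end{proof}

\begin{remark}
The separation does not need extreme parameters.
For $\alpha=0.25$ and $\beta=0.75$, two of the values used in the experiments of Lu et al., it occurs at $\eta\approx2.09$.
\end{remark}

\section{Ski Rental with Approximate Advice}
For comparison with the lower bounds below, we give an algorithm for a single star with arbitrary advice bits.
Its purchase distribution combines an atom, a pause and exponential densities, as do those of \citet{antoniadis}.

\paragraph{Algorithm Description.}
Fix $\eta\in(1,2)$, and let $k=\eta-1$ and $g=1/(1-ke^{-k})$.
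Scale the center to weight $1$.
Let $s$ be its age when the first leaf with bit $0$ begins, with $s=\infty$ if there is no such leaf.
The center is unselected at age $t$ with probability
\[
z(t)=\begin{cases}
g\,(1-ke^{t-k}), & t\le\min\{s,k\},\\
g\,(1-k), & t>k\text{ and }s>k,\\
g\,\bigl(1-e^{\max\{t,\,s+1-k\}-1}\bigr)^+, & t>s\text{ and }s\le k.
\end{cases}
\]
This function starts at $1$, is nonincreasing, and can be computed online.

\begin{theorem}\label{thm:ski}
For $\eta\in(1,2)$, on single stars this algorithm has
\[
\rho(\eta)\le\frac1{1-(\eta-1)e^{1-\eta}}<\min\Bigl\{\eta,\frac e{e-1}\Bigr\}.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:stream}, the expected cost at age $t$ is at most $C(t)=1-z(t)+\int_0^tz$.
For $t\le\min\{s,k\}$ this equals $gt$.
Consider an input with $A\le\eta O$ and final age $t$, so that $O=\min\{t,1\}$.

Suppose $s>k$.
A finite $s$ would give $A\ge1+s>\eta O$, so all bits are $1$ and $t=A\le1+k$.
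For $k\le t\le1+k$ we have $C(t)=g(k+(1-k)(t-k))\le g\min\{t,1\}$.

Suppose $s\le k$, and put $t_0=s+1-k\le1$.
Then $C(t_0)=gs+z(s)-kz(t_0)=gt_0$.
The nondecreasing function $C$ has slope $g$ on $[t_0,1]$ and is constant afterwards, so $C(t)\le g\max\{t_0,O\}$.
Moreover $\eta t_0=1+s+k(s-k)\le1+s\le A$, so $t_0\le O$.

The strict inequality follows from $e^{-k}<1/(1+k)$ and $ke^{-k}<1/e$.
\end{proof}

\section{Lower Bounds for Tradeoffs between Error Levels}
We now fix an arbitrary randomized algorithm with profile $\rho$.
All hard instances are $0$-forests.
Let $T$ be exponential with mean $1$, and let $X=\min\{T,1\}$.
Then $\E\min\{X,\lambda\}=1-e^{-\lambda}$ for $\lambda\in[0,1]$, and in particular $\E X=\mu$.

\begin{lemma}\label{lem:pad}
If $\rho(\eta)<\infty$, then $\E[\ALG]\le\rho(\eta)\max\{O,A/\eta\}$ on every $0$-forest.
\end{lemma}

\begin{proof}
If $O<A/\eta$, append leaves with bit $0$ to open centers until $O=A/\eta$.
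This preserves $A$ and cannot lower the algorithm's cost.
Now apply the definition of $\rho$.
\end{proof}

Consider a process that generates a $0$-forest over a fixed countable set of centers by flipping coins, and that ends almost surely.
Call it \emph{$\epsilon$-memoryless} if it has two properties.
First, each leaf weighs $\epsilon$ times its center.
Second, whenever a leaf is presented, the probability that it is the last leaf of its center, given all coins flipped so far, is exactly $\epsilon$.
The next lemma is the usual ski rental calculation.

\begin{lemma}\label{lem:memoryless}
On an $\epsilon$-memoryless process, $\E[\ALG]\ge\E[A]$, even if the algorithm sees the coins flipped so far.
\end{lemma}

\begin{proof}
Suppose center $u$ receives $J_u$ leaves, and is left unselected after the first $N_u$ of them and no others.
Its star costs at least $w_u(\epsilon N_u+\mathbf 1[N_u<J_u])$.
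The event $N_u\ge j$ is decided when the $j$th leaf is served, so
\[
\Pr[N_u=J_u\ge1]=\sum_{j\ge1}\Pr[N_u\ge j,\ J_u=j]=\epsilon\sum_{j\ge1}\Pr[N_u\ge j]=\epsilon\,\E N_u .
\]
The expected cost of the star is therefore at least $w_u\Pr[J_u\ge1]$. Sum over $u$.
\end{proof}

For $q\in(0,1)$, let $m(q)=\E[X\mid T<\ln(1/q)]$, which is less than $\mu$.
With $\lambda_q=\min\{1,\ln(1/q)\}$, splitting $\E\min\{X,\lambda_q\}$ according to this event gives
\begin{equation}\label{eq:m}
(1-q)\,m(q)+q\lambda_q=1-e^{-\lambda_q}.
\end{equation}
The following inequality is the core of the lower bound.

\begin{lemma}\label{lem:key}
Let $q\in(0,1)$, $m(q)\le x^-\le\mu$ and $(1-q)x^-+qx^+=\mu$.
For all $\eta_1,\eta_2\in[1,\infty]$,
\begin{equation}\label{eq:key}
q\,\rho(\eta_1)\max\{x^+,1/\eta_1\}+(1-q)\,\rho(\eta_2)\max\{x^-,1/\eta_2\}\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\bar\rho=\max\{\rho(\eta_1),\rho(\eta_2)\}$ is finite.
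By continuity we may also assume $x^-<\mu$, so $x^-=\theta m(q)+(1-\theta)\mu$ with $\theta\in(0,1]$.
Fix integers $n\ge3$ and $K,L\ge1$, and define $\epsilon$ by $(1-\epsilon)^{n-1}=q$.
Let $J$ be geometric, with $\Pr[J\ge j]=(1-\epsilon)^{j-1}$, and let $Y=\min\{\epsilon J,1\}$.
Put
\[
m_n=\E[Y\mid J<n],\qquad M_n=\E[Y\mid J\ge n],\qquad \mu_n=\E Y=(1-q)m_n+qM_n .
\]
We have $m_n>\epsilon$.
As $n\to\infty$, $\epsilon J$ converges in distribution to $T$ and $\epsilon n\to\ln(1/q)$, so $m_n\to m(q)$ and $\mu_n\to\mu$.

\smallskip\noindent\emph{The chain.}
Let $h(j)=(1-\epsilon)^{1-j}$.
Consider a Markov chain on $\{1,\dots,n\}$ that starts at $1$.
From $1$, it moves to $2$ with probability $1-\epsilon$ and otherwise \emph{halts}.
From $j\in\{2,\dots,n-1\}$, it moves to $j+1$ with probability $(h(j)-1)/(h(j+1)-1)$ and otherwise returns to $1$.
The run ends when the chain halts or reaches $n$, which happens almost surely.
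If $h$ is set to $0$ on halting, then $h$ of the current state is a bounded martingale.
By optional stopping,
\begin{equation}\label{eq:hit}
\Pr[\text{the chain later reaches }j+1\mid\text{it is now at }j]=h(j)/h(j+1)=1-\epsilon\qquad(j<n).
\end{equation}
Hence the largest state visited from $1$ is distributed as $\min\{J,n\}$, and the chain halts with probability $1-q$.

\smallskip\noindent\emph{The instance.}
A \emph{group} of weight $w$ consists of $K$ centers of weight $w/K$.
Opening it gives each center one leaf.
Every leaf has bit $0$ and weighs $\epsilon$ times its center.
There are three stages.
\begin{enumerate}
\item Open a group of weight $1$, forming generation $1$, and run the chain.
When the chain moves up to $j+1$, give a leaf to every open center that has exactly $j$ leaves.
Thus a center's number of leaves is the largest state visited since its opening, and the centers of a group have a common value.
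When the chain returns to $1$, consider each group of generation less than $L$.
If it has weight $w$ and its value has grown by $\Delta>0$ since the preceding visit to $1$, open a \emph{child} group of the next generation, with weight $w\Delta/(m_n-\epsilon)$.
Let $B$ be the total weight opened in this stage.
\item If the chain reached $n$, continue each open center separately.
After each of its leaves, starting with the $n$th, a fresh coin gives it another leaf with probability $1-\epsilon$.
\item In either case, if $\theta<1$, open one more group, of weight $B(1-\theta)/\theta$.
Continue each of its centers with fresh coins in the same way, starting from the first leaf.
\end{enumerate}
The process ends almost surely with $A=B/\theta$.
In stage~1, a center receives its $j$th leaf while the chain is at $j$.
By~\eqref{eq:hit}, the process is $\epsilon$-memoryless.

For a group $i$ of stage~1, let $w_i$ be its weight and let $z_i$ be its value at the chain's last visit to $1$.
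If its generation is less than $L$, its children have total weight
\begin{equation}\label{eq:children}
w_i(z_i-\epsilon)/(m_n-\epsilon).
\end{equation}

\begin{claim}\label{clm:critical}
Each of the $L$ generations has expected weight $1$, and $B$ is independent of whether the chain halts.
\end{claim}

To prove the claim, condition on the history up to the opening of a group $i$, and cut the rest of the run at its visits to $1$.
This yields a sequence of loops from $1$ to $1$, followed by a final piece that halts or reaches $n$.
The pieces are drawn independently from one distribution until a final piece appears.
Hence the sequence of loops is independent of the final piece.
Since $z_i$ is a function of the loops, its mean is unchanged if we condition on halting.
The chain halts only from state $1$, so on that event $z_i$ is the final value of the group, which is distributed as $Y$ given $J<n$.
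Thus $z_i$ has conditional mean $m_n$.
By~\eqref{eq:children}, consecutive generations have equal expected weight.
Finally, $B$ is a function of the loops of the whole run, and so is independent of the final piece.
This proves the claim, and it gives $\E A=L/\theta$.

\smallskip\noindent\emph{The optimum.}
Every group of stage~1 except the first is a child.
So the quantities~\eqref{eq:children}, summed over the generations less than $L$, total $B-1$.
Writing $B_L$ for the weight of generation $L$, we get
\[
\sum_iw_iz_i\le\epsilon B+(m_n-\epsilon)(B-1)+B_L\le m_nB+B_L .
\]
If the chain halts, the left side is the contribution to $O$ of the centers of stage~1.
If it reaches $n$, then given stage~1 their final values are independent, lie in $[0,1]$, and have mean $M_n$.
Their weights are at most $B/K$ and sum to $B$, so their contribution has mean $M_nB$ and standard deviation at most $B/\sqrt K$.
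Likewise, the contribution of stage~3 has conditional mean $\mu_n(A-B)$ and standard deviation at most $(A-B)/\sqrt K$.
Define
\[
x_n^-=\theta m_n+(1-\theta)\mu_n,\qquad x_n^+=\theta M_n+(1-\theta)\mu_n .
\]
It follows that there is a random $R\ge0$ with $\E R\le1+\E A/\sqrt K$ such that $O\le x_n^-A+R$ if the chain halts, and $O\le x_n^+A+R$ otherwise.

\smallskip\noindent\emph{A finite offline side.}
The algorithm must be given a finite set $U$ that reveals nothing about the coins.
Cut the process off just before its $(D+1)$st coin flip.
There are now finitely many histories, and we let $U$ contain every center opened in any of them.
Unused centers are isolated and affect neither $O$ nor $A$.
Let $F_D$ be the event that the cutoff occurs, and let $e_D=\E[A\,\mathbf 1_{F_D}]$, where $A$ still refers to the uncut process.
Since $\E A<\infty$, we have $e_D\to0$ as $D\to\infty$.

Extend the algorithm to the uncut process by letting it cover all edges after the cutoff with centers.
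This adds at most $A\mathbf 1_{F_D}$ to its cost.
By Lemma~\ref{lem:memoryless}, its expected cost on the cut process is at least $\E A-e_D$.

For an upper bound, apply Lemma~\ref{lem:pad} to each outcome.
On $F_D$ it gives at most $\bar\rho A$.
Off $F_D$, use $\eta_2$ if the chain halts and $\eta_1$ otherwise.
By the independence in Claim~\ref{clm:critical},
\[
\E A-e_D\le\Bigl(q\rho(\eta_1)\max\{x_n^+,\tfrac1{\eta_1}\}+(1-q)\rho(\eta_2)\max\{x_n^-,\tfrac1{\eta_2}\}\Bigr)\E A+\bar\rho\,(\E R+e_D).
\]
Let $D\to\infty$, divide by $\E A=L/\theta$, and let $K,L\to\infty$.
Finally let $n\to\infty$.
Then $x_n^-\to x^-$, and $(1-q)x_n^-+qx_n^+=\mu_n$ gives $x_n^+\to x^+$.
This proves~\eqref{eq:key}.
\end{proof}

Taking $x^-=x^+=\mu$ and $\eta_1=\eta_2=\eta$ yields
\begin{equation}\label{eq:one}
\rho(\eta)\ge\min\{\eta,1/\mu\}=\min\{\varphi_0(\eta),\varphi_1(\eta)\}.
\end{equation}
So at a single known error level, it is optimal either to obey the advice or to ignore it.
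By Theorem~\ref{thm:ski}, this is false for ski rental.
At $\eta=1.5$, for example, vertex cover requires ratio $1.5$, while a single star admits $1.436$.

\begin{theorem}\label{thm:two}
For every randomized algorithm for online bipartite vertex cover and all $1\le\eta_1<\eta_2\le\infty$, there is a distribution $\pi$ on at most two points of $[0,1]$ such that
\[
\rho(\eta_1)\ge\varphi_\pi(\eta_1)\qquad\text{and}\qquad\rho(\eta_2)\ge\varphi_\pi(\eta_2).
\]
\end{theorem}

\begin{proof}
Write $\rho_i=\rho(\eta_i)$.
If $\eta_1\ge1/\mu$, then $\lambda=1$ works by~\eqref{eq:one}.
So assume $\eta_1<1/\mu$, which gives $\rho_1\ge\eta_1$.
If $\rho_2=\infty$, then $\lambda=0$ works, so assume also that $\rho_1\le\rho_2<\infty$.

Let $P$ be the set of finite points $(\varphi_\lambda(\eta_1),\varphi_\lambda(\eta_2))$ with $\lambda\in[0,1]$, a closed subset of $[1,\infty)^2$.
The set $Q=\operatorname{conv}(P)+\mathbb R_{\ge0}^2$ is closed as well.
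Indeed, each point of $Q$ dominates a convex combination of three points of $P$. Along a convergent sequence, a point that escapes to infinity has vanishing weight and can be dropped.
Moving down within a triangle until we meet an edge shows that each point of $Q$ dominates a convex combination of two points of $P$.
It therefore suffices to prove that $(\rho_1,\rho_2)\in Q$.

Suppose not.
Strict separation and scaling give $p_1,p_2\ge0$ with $p_1\rho_1+p_2\rho_2<1$ and
\begin{equation}\label{eq:sep}
p_1\min\{\lambda\eta_1,1\}+p_2\min\{\lambda\eta_2,1\}\ge1-e^{-\lambda}\qquad\text{for all }\lambda\in(0,1].
\end{equation}
Increasing $p_1$ slightly, we may assume $p_1>0$.
Let $q=p_1\eta_1$, so that $0<q\le p_1\rho_1<1$, and let $x=p_2/(1-q)$.
We use~\eqref{eq:sep} three times.
\begin{itemize}
\item If $\eta_2<\infty$, dividing by $\lambda$ and letting $\lambda\to0$ gives $q+p_2\eta_2\ge1$. Hence $x\ge1/\eta_2$, which also holds if $\eta_2=\infty$.
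\item At $\lambda=\lambda_q$ we get $q\lambda_q+p_2\ge1-e^{-\lambda_q}$. By~\eqref{eq:m}, $x\ge m(q)$.
\item At $\lambda=1$ we get $p_1+p_2\ge\mu$.
\end{itemize}
Apply Lemma~\ref{lem:key} with $x^-=\min\{x,\mu\}$.
If $x^-=\mu$, then $x^+=\mu<1/\eta_1$.
Otherwise $qx^+=\mu-p_2\le p_1$, and again $x^+\le1/\eta_1$.
Hence
\[
1\le q\rho_1/\eta_1+(1-q)\rho_2x=p_1\rho_1+p_2\rho_2,
\]
a contradiction.
\end{proof}

By Lemma~\ref{lem:profile}, every pair $(\varphi_\pi(\eta_1),\varphi_\pi(\eta_2))$ is attained, so the theorem is tight.
When $\eta_2=\infty$, the tradeoff takes the following form.

\begin{corollary}\label{cor:formula}
Let $r=r_\lambda$ with $\lambda\in(0,1]$.
The least value of $\rho(\eta)$ among $r$-robust randomized algorithms for online bipartite vertex cover is $e/(e-1)$ if $\eta\ge e/(e-1)$.
Otherwise it is
\[
\eta\,\bigl(r(1+s)-(r-1)e^s\bigr),
\]
where $s$ is the largest number in $(0,\lambda]$ with $s+1-e^{s-1}\le1/\eta$.
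\end{corollary}

\begin{remark}
Randomizing $\lambda$ can be necessary.
For $r=r_{1/2}\approx2.541$ and $\eta=1.25$, the optimum is about $1.525$, while every fixed $\lambda$ that is $r$-robust gives at least $e/(e-1)\approx1.582$.
The possible gain is nevertheless bounded.
Since $\varphi_\mu(\eta)=c_\mu\min\{\eta,1/\mu\}$, inequality~\eqref{eq:one} shows that LA-B$(1-1/e)$ is within a factor $c_\mu<1.35$ of every algorithm at every level.
\end{remark}

By Corollary~\ref{cor:three}, Theorem~\ref{thm:two} does not extend to three levels.
There are two settings in which a conclusion holds at all levels, and a single star proves both.
The first includes every guarantee of the form $\E[\ALG]\le\min_i(a_i\OPT+b_i\ADVICE)$ with $a_i,b_i\ge0$.

\begin{theorem}\label{thm:concave}
Suppose a randomized algorithm for online bipartite vertex cover has $\rho\le\psi$ on $[1,\infty)$ for a concave function $\psi:[1,\infty)\to\mathbb R$.
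Then some static mixture has $\varphi_\pi\le\psi$ on $[1,\infty)$.
\end{theorem}

\begin{theorem}\label{thm:det}
For every deterministic algorithm, in the bipartite or the general-graph model, there is $\lambda\in[0,1]$ such that
$\rho(\eta)\ge\min\{(1+\lambda)\eta,\,1+1/\lambda\}$ for all $\eta\in[1,\infty]$, where $1/0=\infty$.
\end{theorem}

Theorem~\ref{thm:det} is tight.
For $\lambda\in(0,1)$, Theorem~2 of \citet{lrl} gives a deterministic $(1+\lambda)$-consistent, $(1+1/\lambda)$-robust algorithm for general graphs.
The endpoints of that family are obeying the advice and the $2$-competitive primal-dual algorithm.

\section{Conclusion}
For randomized online bipartite vertex cover, drawing the parameter of Lu, Ren and Liu in advance is optimal for any two error levels, and is not always optimal for three.
At error levels between $1$ and $2$, the problem is also strictly harder than ski rental.

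The exact tradeoff among three or more levels remains open, as does the largest advantage that adaptive algorithms can have over static mixtures.
By the reduction behind Lemma~\ref{lem:reduction}, it is enough to study star forests.
We have not addressed profiles of randomized algorithms on general graphs, or the value of adaptivity on stochastic inputs.

\clearpage
\appendix
\section*{Supplementary Material}

\paragraph{Proof of Lemma~\ref{lem:profile}.}
The upper bound follows from~\eqref{eq:lrl}.
For the lower bound, let $\eta<\infty$.
Take a center of weight $1$ with equal leaves of weight $\epsilon$, total weight $1/\eta$, and bit $0$.
Then $A=1$ and $O=1/\eta$.
For $\lambda>0$, each leaf after which $y<1$ costs LA-B$(\lambda)$ exactly $r_\lambda\epsilon$ in expectation, and multiplies $y+r_\lambda-1$ by $1/(1-\epsilon)$.
Since $r_\lambda/(r_\lambda-1)=e^\lambda$, the level stays below $1$ until age $\lambda-o(1)$ as $\epsilon\to0$.
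The ratio is therefore at least $\eta r_\lambda\min\{\lambda,1/\eta\}-o(1)=\varphi_\lambda(\eta)-o(1)$.
For $\lambda=0$ the ratio is $\eta$.
The instance does not depend on $\lambda$, so Fatou's lemma gives $\rho(\eta)\ge\varphi_\pi(\eta)$.
Monotone convergence handles $\eta=\infty$. \qed

\paragraph{Proof of Lemma~\ref{lem:ones}.}
The quantities $A$, $O$ and $O_1$ add over stars, so it suffices to treat one star with a center of weight $1$.
For $g>1$, let
\[
F(g)=\int_0^1\frac{g}{y+g-1}\,dy=g\ln\frac g{g-1}.
\]
The integrand is nonincreasing in $g$.
The inequality $F(c_\lambda)<r_\lambda$ is equivalent to $1-1/c_\lambda>e^{-1/\lambda}$, which holds because
\[
\frac{1-1/c_\lambda}{\lambda}=\frac{\lambda-1+e^{-\lambda}}{\lambda^2}=\int_0^1(1-t)e^{-\lambda t}\,dt>\int_0^1(1-t)e^{-t}\,dt=\frac1e\ge\frac{e^{-1/\lambda}}{\lambda}.
\]
Choose $b\in(1,c_\lambda)$ with $F(b)<r_\lambda$, and let $\kappa=\min\{c_\lambda-b,\ r_\lambda-F(b)\}$.

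Starting from $0$, raise the selection probability at rate $y'=y+g-1$ until it reaches $1$.
Here $g=r_\lambda$ during leaves with bit $0$, and $g=b$ during leaves with bit $1$.
While $y<1$, the bound~\eqref{eq:stream} grows at rate $g$.
It therefore never exceeds $F(b)$.

Let $t_0$ and $t_1$ be the total weights of the leaves with bit $0$ and bit $1$, so $O_1=\min\{t_1,1\}$.
The time spent in leaves with bit $0$ while $y<1$ is at most $\int_0^1dy/(y+r_\lambda-1)=\lambda$.
So the cost is at most
\[
c_\lambda\mathbf 1[t_0>0]+bt_1=c_\lambda A-(c_\lambda-b)t_1\le c_\lambda A-\kappa O_1 .
\]
If $t_0+t_1\le1$, the cost is also at most $r_\lambda t_0+bt_1\le r_\lambda O-\kappa O_1$.
Otherwise $O=1$, and the cost is at most $F(b)\le r_\lambda O-\kappa O_1$. \qed

\paragraph{Proof of Lemma~\ref{lem:reduction}.}
We simulate the given algorithm on a star forest with centers $U$, following the water-filling principle of serving the lowest neighbor first.
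Let $y_u$ be the probability that the simulated algorithm has selected $u$ so far.
Ignore arrivals without neighbors.
When any other $v$ arrives, split it into $k$ pieces with weight $w_v/k$ and bit $a_v$.
Present the pieces one at a time, each as a leaf of a currently lowest $u\in N(v)$, breaking ties by a fixed order.
The simulated input depends only on the real input, so it is oblivious.

The real algorithm draws one uniform threshold in $[0,1)$ and selects $u$ once $y_u$ exceeds it.
After the last piece of $v$, it selects $v$ if some neighbor is unselected.
Its expected cost on $U$ equals that of the simulation.

Let $y_j^-$ and $y_j^+$ be the probabilities for the center of piece $j$ just before and just after that piece.
The simulation pays at least $(w_v/k)\sum_j(1-y_j^+)$ in expectation for the pieces.
The real algorithm pays $w_v(1-\min_{u\in N(v)}y_u)\le(w_v/k)\sum_j(1-y_j^-)$ for $v$.
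Each $y_u$ rises by at most $1$ in total, so the excess is at most $w_v|N(v)|/k$.
For the $i$th arrival, choose $k$ so that this is at most $\epsilon2^{-i}$ times the current optimum, which is positive.
The total excess is then at most $\epsilon O\le\epsilon A$.

Replacing each online vertex by its pieces turns a cover of the real graph into a cover of the forest.
It also turns the real advice cover into a superset of the forest's advice cover.
So the forest has optimum at most $O$ and advice cost at most $A$, and all three bounds carry over. \qed

\paragraph{Proof of Corollary~\ref{cor:formula}.}
The case $\eta\ge1/\mu$ follows from~\eqref{eq:one} and LA-B$(1)$.
Let $\eta<1/\mu$.
The function $M(s)=\E[X\mid T\ge s]=s+1-e^{s-1}$ increases from $\mu$ to $1$ on $[0,1]$, so $s$ is well defined.
Apply Lemma~\ref{lem:key} with $q=e^{-s}$, $x^-=m(q)$, $x^+=M(s)\le1/\eta$ and $(\eta_1,\eta_2)=(\eta,\infty)$.
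By~\eqref{eq:m},
\begin{equation}\label{eq:support}
e^{-s}\rho(\eta)/\eta+\bigl(1-(1+s)e^{-s}\bigr)\rho(\infty)\ge1 .
\end{equation}
With $\rho(\infty)\le r$, this rearranges to the stated lower bound.

Since $s\le M(s)\le1/\eta$, LA-B$(s)$ has $\rho(\eta)=\eta sr_s$ and $\rho(\infty)=r_s$, and so attains equality in~\eqref{eq:support}.
This settles the case $s=\lambda$.
If $s<\lambda$, then $M(s)=1/\eta$, and LA-B$(1)$ attains equality too.
As $r_1\le r<r_s$, some mixture of LA-B$(s)$ and LA-B$(1)$ has robustness exactly $r$.
That mixture attains the bound. \qed

\paragraph{Proof of Theorem~\ref{thm:concave}.}
The function $x\psi(1/x)$ is positive and concave on $(0,1]$.
Hence
\[
\Phi(x)=\inf_{x\le x'\le1}x'\psi(1/x')=\min\{x\psi(1/x),\psi(1)\}
\]
is positive, concave and nondecreasing, and therefore bounded and continuous on $(0,1]$.
On a $0$-forest with one center, of weight $1$ and value $x$, Lemma~\ref{lem:pad} bounds the expected cost by $\Phi(x)$.
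Give this center a geometric number of leaves of weight $\epsilon$.
Applying Lemma~\ref{lem:memoryless} and letting $\epsilon\to0$ gives $\E\Phi(X)\ge1$.

Let $\nu$ be the measure on $(0,1]$ for which $\nu((t,1])$ is the right derivative of $\Phi$ at each $t\in(0,1)$.
Then $\Phi(x)=\Phi(0^+)+\int\min\{x,\lambda\}\,d\nu(\lambda)$.
Let $\pi'$ have mass $\Phi(0^+)$ at $0$, and density $1-e^{-\lambda}$ with respect to $\nu$ on $(0,1]$.
Its total mass is $\E\Phi(X)\ge1$, and
\[
\int\varphi_\lambda(\eta)\,d\pi'(\lambda)=\eta\,\Phi(1/\eta)\le\psi(\eta).
\]
Normalizing $\pi'$ gives the required distribution. \qed

\paragraph{Proof of Theorem~\ref{thm:det}.}
Take one center of weight $1$.
Present leaves of weight $1/k$ and bit $0$, stopping after the first leaf at which the center is selected or the age reaches $2$.
Let $\lambda_k$ be the final value of the center.
Then $A=1$, $O=\lambda_k$ and $\ALG\ge1+\lambda_k-1/k$.
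By Lemma~\ref{lem:pad}, for every $\eta$,
\[
\rho(\eta)\ge\frac{1+\lambda_k-1/k}{\max\{\lambda_k,1/\eta\}}.
\]
The sequence $(\lambda_k)$ does not depend on $\eta$.
Any limit point $\lambda\in[0,1]$ of it therefore satisfies the theorem. \qed

\end{document}
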